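# A Short Proof of Rapid Mixing for the Gibbs Sampler of k-Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rezaei and Oveis Gharan proved that the lazy Gibbs sampler for a discrete or continuous $k$-determinantal point process has spectral gap at least of order $k^{-4}$, whatever the size of the domain. We give a short proof of their theorem, with the bound $1/(512k^2)$, for the same symmetric positive semi-definite kernels of finite trace. For a kernel of rank $k$, the required Poincaré inequality follows from Parseval's identity and a union bound. A general kernel reduces to this case through $k$ independent Gaussian functions. One argument covers finite and continuous domains, with no induction and no discretization.

## 1. Introduction

Determinantal point processes (DPPs) are models of random points that repel each other. They originate in the study of fermions (Macchi, 1975), and machine learning uses them to select diverse subsets of data (Kulesza & Taskar, 2012).

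Let the domain $\Omega$ be a finite set with counting measure, or a closed subset of $\mathbb R^d$ with Lebesgue measure. A *kernel* is a continuous, symmetric, positive semi-definite function $L:\Omega\times\Omega\to\mathbb R$ with $\int_\Omega L(y,y)\,dy<\infty$. Its *$k$-DPP* is the distribution $\pi$ on $k$-element subsets of $\Omega$ with density proportional to

$$\det\nolimits_L(x_1,\dots,x_k):=\det\big[L(x_i,x_j)\big]_{i,j\le k}.$$

We assume that this function has a positive integral, so that $\pi$ exists.

Rezaei & Oveis Gharan (2019) showed that a natural Markov chain for $\pi$ converges at a rate that depends only on $k$. In this work we give a simpler proof of that result.

### 1.1. Results

The chain is the lazy *Gibbs sampler*. With probability $1/2$ a step does nothing. Otherwise it deletes a uniformly random point, leaving a set $S$, and inserts a point $y$ drawn with density proportional to $\det_L(S,y)$. Write $\mu_t$ for the distribution after $t$ steps, and let $\tau_{\mu_0}(\epsilon)=\min\{t: d_{TV}(\mu_t,\pi)\le\epsilon\}$.

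**Theorem 1.1.** *Let $\pi$ be a discrete or continuous $k$-DPP as above. Suppose that $\mu_0$ has density $r$ with respect to $\pi$, and that $V:=\mathbb E_\pi r^2<\infty$. Then for all $t\geq 0$,*

$$d_{TV}(\mu_t,\pi)\le \tfrac12\, e^{-t/(512k^2)}\sqrt{V-1}.$$

*In particular, for $0<\epsilon<1$,*

$$\tau_{\mu_0}(\epsilon)\le 512\,k^2\log (V/\epsilon).$$

This is Theorem 1.1 of Rezaei & Oveis Gharan (2019), with $512k^2$ in place of $O(k^4)$. Our $V$ is their $\mathrm{var}_\pi(f_{\mu_0}/f_\pi)$, as defined after their Theorem 2.1. Their bound is infinite when $\mu_0$ has no square-integrable density, so no case is lost.

**Application to sampling.** Their Theorem 1.3 produces approximate samples in $O(k^5\log(k/\epsilon))$ steps from conditional sampling oracles. It follows as well.

**Corollary 1.2.** *Suppose that for every $S$ with $|S|<k$ and $\det_L(S)>0$, an oracle samples $y$ with density proportional to $\det_L(S,y)$. Then for $0<\epsilon<1$, at most $k+512k^2\log(k!/\epsilon)$ oracle calls give a sample within total variation distance $\epsilon$ of $\pi$.*

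### 1.2. Comparison with Previous Work

We know of two earlier approaches to the spectral gap of this chain.

1. **Conductance.** Rezaei & Oveis Gharan (2019) bound the conductance on finite domains by an induction based on negative correlation, in the style of Feder & Mihail (1992) and Anari et al. (2016). They reach continuous domains by discretization and then apply Cheeger's inequality.

2. **Local-to-global methods.** On finite domains, Anari et al. (2019) obtain the optimal gap, $1/(2k)$ for the lazy chain, from log-concave polynomials and high-dimensional expanders. The simplest version we know is due to Chen & Liu (2026), who use a Bochner identity to split the square of the generator over links of codimension two. To apply it to a $k$-DPP, one must also bound the second eigenvalue of the local walk after conditioning on any $k-2$ points, and check irreducibility. Their theorem concerns finite complexes, so continuous domains need a further argument.

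The second approach covers more distributions than ours and is sharper by a factor of order $k$. Our proof has fewer ingredients. It estimates the variance directly, and needs no correlation inequality, local eigenvalue bound, irreducibility check or passage to a continuum limit.

Its ingredients have precedents. Theorem 3.1 is the familiar orthogonal-expansion proof of the inequality of Efron & Stein (1981), applied to an antisymmetric function. The use of antisymmetric tensors for DPPs is developed by Lyons (2003). Closest to this step are Chafaï (2026, Section 4) and Suzuki (2026), who expand in Slater determinants to prove spectral gaps for Ginibre diffusions.

It is well known that a $k$-DPP is a mixture of projection DPPs indexed by sets of eigenfunctions (Hough et al., 2006; Kulesza & Taskar, 2012). We use a Gaussian mixture instead. Deshpande & Rademacher (2010) use Gaussian projections for volume sampling, in a dimension large enough to preserve all volumes at once. We project to dimension exactly $k$ and control one volume at a time, in the spirit of the Gaussian determinant estimators of Barvinok (1999). Our use of a median is borrowed from the classical weak symmetrization inequality. We are not aware of earlier work that combines these ideas to analyze the Gibbs sampler.

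## 2. Background

### 2.1. Kernels and k-DPPs

We use the same Mercer expansion as Rezaei & Oveis Gharan (2019). There are real orthonormal functions $e_a\in L^2(\Omega)$ and summable numbers $\lambda_1\ge\lambda_2\ge\dots\ge0$ such that, after a null subset of $\Omega$ is discarded,

$$L(y,y')=\sum_a\lambda_a e_a(y)e_a(y')\qquad\text{for all }y,y'. \tag{1}$$

For finite $\Omega$ this is the spectral theorem. For non-compact $\Omega$, see Steinwart & Scovel (2012).

By listing its points in random order, we regard $\pi$ as the distribution of a tuple $x\in\Omega^k$ with density proportional to $\det_L(x)$. Functions of sets become symmetric functions of tuples.

### 2.2. Markov Chains and Mixing Time

Let $E_i$ denote conditional expectation under $\pi$ given all coordinates except $x_i$. It is an orthogonal projection in $L^2(\pi)$. On symmetric functions, the transition operator of the Gibbs sampler is

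$$P=\frac12 I+\frac1{2k}\sum_{i=1}^kE_i .$$

Thus $P$ is self-adjoint and $0\preceq P\preceq I$. For symmetric $f$, the norm of $f-E_if$ does not depend on $i$, so

$$\langle f,(I-P)f\rangle_\pi=\tfrac12\,\mathbb E_\pi(f-E_1f)^2. \tag{2}$$

To bound the spectral gap we must compare (2) with the variance of $f$. The only property of $E_1f$ we will use is that it does not depend on $x_1$.

## 3. Gibbs Sampling for Kernels of Rank k

For a kernel of rank $k$, the density of the $k$-DPP is the square of a single determinant. We treat such densities first. In this section, $\|\cdot\|$ is the norm of the unweighted complex space $L^2(\Omega^k)$.

**Theorem 3.1.** *Let $\varphi_1,\dots,\varphi_k\in L^2(\Omega;\mathbb C)$ and $D(x)=\det[\varphi_j(x_i)]_{i,j\le k}$. Let $f,g:\Omega^k\to\mathbb R$ be measurable with $fD,gD\in L^2(\Omega^k)$. Suppose that $f$ is symmetric and $g$ does not depend on $x_1$. Then*

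$$\int (f-m)^2|D|^2\le k\int (f-g)^2|D|^2,$$

*where $m=\int f|D|^2\big/\int|D|^2$, and $m=0$ if $\|D\|=0$.*

*Proof.* Assume $\|D\|>0$, so that the $\varphi_j$ are linearly independent. Orthonormalizing them multiplies $D$ by a nonzero constant. We may therefore take them to be the first $k$ members of an orthonormal basis $\varphi_1,\varphi_2,\dots$ of $L^2(\Omega;\mathbb C)$. Expand

$$f(x)D(x)=\sum_{a=(a_1,\dots,a_k)}c(a)\,\varphi_{a_1}(x_1)\cdots\varphi_{a_k}(x_k).$$

Since $fD$ is antisymmetric, so is $c$. Hence the terms with all $a_i\le k$ add up to a multiple of $D$. The other terms are orthogonal to $D$, so this multiple is the projection of $fD$ onto $D$, which is $mD$.

As a function of $x_1$ alone, $gD$ is a linear combination of $\varphi_1,\dots,\varphi_k$. So subtracting $gD$ from $fD$ changes no coefficient with $a_1>k$. Parseval's identity, a union bound and the symmetry of $|c|$ now give

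$$\|fD-mD\|^2=\sum_{a:\ \max_i a_i>k}|c(a)|^2\ \le\ k\sum_{a:\ a_1>k}|c(a)|^2\ \le\ k\,\|fD-gD\|^2. \qquad\square$$

## 4. Gibbs Sampling for General k-DPPs

We now prove a Poincaré inequality for an arbitrary kernel $L$ and its $k$-DPP $\pi$.

**Theorem 4.1.** *Let $f,g\in L^2(\pi)$ be real. If $f$ is symmetric and $g$ does not depend on $x_1$, then*

$$\operatorname{Var}_\pi f\le 256\,k^2\,\mathbb E_\pi(f-g)^2 .$$

The idea is to apply Theorem 3.1 to $k$ independent Gaussian functions with covariance $L$. Let $z_{ja}$ be independent standard complex Gaussians, whose real and imaginary parts are independent $N(0,1/2)$ variables. Set

$$\varphi_j(y)=\sum_a z_{ja}\sqrt{\lambda_a}\,e_a(y),\qquad D(x)=\det[\varphi_j(x_i)]_{i,j\le k}.$$

For each $y$ the series converges almost surely, since its variances sum to $L(y,y)$. We give it the value $0$ where it diverges, so that $\varphi_j$ is jointly measurable. The symbols $\mathbb P$ and $\mathbb E$ without subscripts refer to the $z_{ja}$.

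**Lemma 4.2.** *For every $x\in\Omega^k$,*

$$\mathbb E|D(x)|^2=k!\,\det\nolimits_L(x),\qquad \mathbb P\Big(|D(x)|^2\ge \frac{(k-1)!}{64}\det\nolimits_L(x)\Big)\ge\frac34 .$$

*Proof.* By (1), the columns of $[\varphi_j(x_i)]$ are independent complex Gaussian vectors with covariance $A=[L(x_i,x_j)]$. So this matrix is distributed as $A^{1/2}G$, where $G$ is $k\times k$ with independent standard complex Gaussian entries. Thus $|D(x)|^2$ is distributed as $\det_L(x)\,|\det G|^2$.

The law of $|\det G|^2$ is classical (Goodman, 1963). It is the product of the squared distances from each column to the span of the preceding ones. By unitary invariance, these are independent variables $Y_k,\dots,Y_1$, where $Y_j$ is the squared norm of a standard Gaussian vector in $\mathbb C^j$ and has density $s^{j-1}e^{-s}/(j-1)!$ on $s>0$.

Since $\mathbb EY_j=j$, the first claim follows. Since $\mathbb E[1/Y_j]=1/(j-1)$ for $j\ge2$, Markov's inequality applied to $1/(Y_2\cdots Y_k)$ gives

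$$\mathbb P\big(Y_2\cdots Y_k<(k-1)!/8\big)\le 1/8.$$

Together with $\mathbb P(Y_1<1/8)\le1/8$, this proves the second claim. $\square$

*Proof of Theorem 4.1.* The integrals of $|\varphi_j|^2$, $f^2|D|^2$ and $g^2|D|^2$ have finite expectations, by the finite trace of $L$ and Lemma 4.2. So Theorem 3.1 applies almost surely. Its number $m$ is now a random variable. Let $m_0$ be a median of $m$.

Fix $x$. With probability at least $1/2$, the number $m_0$ lies weakly between $f(x)$ and $m$, and then $|f(x)-m|\ge|f(x)-m_0|$. This event and the event of Lemma 4.2 hold together with probability at least $\frac12+\frac34-1=\frac14$. Hence

$$\mathbb E\big[(f(x)-m)^2|D(x)|^2\big]\ \ge\ \frac{(k-1)!}{256}\,(f(x)-m_0)^2\det\nolimits_L(x).$$

Integrate over $x$, and apply Tonelli's theorem, Theorem 3.1 and Lemma 4.2:

$$
\begin{aligned}
\frac{(k-1)!}{256}\int(f-m_0)^2\det\nolimits_L
&\le \mathbb E\int(f-m)^2|D|^2\\
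&\le k\,\mathbb E\int(f-g)^2|D|^2
= k\cdot k!\int(f-g)^2\det\nolimits_L .
\end{aligned}
$$

Dividing by $\int\det_L$ and using $\operatorname{Var}_\pi f\le\mathbb E_\pi(f-m_0)^2$ completes the proof. $\square$

*Proof of Theorem 1.1.* Put $\gamma=1/(512k^2)$. By (2) and Theorem 4.1 with $g=E_1f$, we have $0\preceq P\preceq(1-\gamma)I$ on symmetric functions of mean zero. As $P$ is self-adjoint, $\mu_t$ has density $P^tr$ with respect to $\pi$. Therefore

$$2\,d_{TV}(\mu_t,\pi)=\|P^t(r-1)\|_{L^1(\pi)}\le\|P^t(r-1)\|_{L^2(\pi)}\le e^{-\gamma t}\sqrt{V-1}.$$

For $t=\lfloor\gamma^{-1}\log(V/\epsilon)\rfloor$ we have $e^{-\gamma t}\le2\epsilon/V$, so the distance is at most $\epsilon$. $\square$

### 4.1. A Warm Start

This subsection is needed only for Corollary 1.2. As in Rezaei & Oveis Gharan (2019), we build the starting state with $k$ oracle calls. For $i=0,\dots,k-1$, draw $x_{i+1}$ with density proportional to $\det_L(x_1,\dots,x_i,\cdot)$. The following estimate is due to Deshpande & Vempala (2006) for finite domains.

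**Lemma 4.3.** *The resulting distribution has density at most $k!$ with respect to $\pi$.*

*Proof.* Put $\Lambda_i=\sum_{a>i}\lambda_a$. By (1), the Cauchy–Binet formula and the orthonormality of the $e_a$,

$$\int\det\nolimits_L=k!\sum_{a_1<\dots<a_k}\lambda_{a_1}\cdots\lambda_{a_k}\le k!\,\Lambda_0\cdots\Lambda_{k-1}. \tag{3}$$

In particular, $\Lambda_0,\dots,\Lambda_{k-1}$ are positive.

Let $v(y)=(\sqrt{\lambda_a}e_a(y))_a\in\ell^2$, and let $\Pi$ be the orthogonal projection onto the span of $v(x_1),\dots,v(x_i)$. Since $\det_L$ is a Gram determinant,

$$\frac{\det_L(x_1,\dots,x_i,y)}{\det_L(x_1,\dots,x_i)}=\|(I-\Pi)v(y)\|^2 .$$

The integral of this ratio over $y$ is $\sum_a\lambda_a(1-\Pi_{aa})$. This is at least $\Lambda_i$, because the numbers $\Pi_{aa}$ lie in $[0,1]$ and sum to $i$.

Multiplying the $k$ conditional densities shows that the tuple has density at most $\det_L(x)/(\Lambda_0\cdots\Lambda_{k-1})$. By (3), this is at most $k!$ times the density of $\pi$. Forgetting the order of the points preserves the bound. $\square$

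Thus $V=\mathbb E_\pi r^2\le k!\,\mathbb E_\pi r=k!$, and Theorem 1.1 gives Corollary 1.2.

## 5. Conclusion and Future Directions

We derived rapid mixing for discrete and continuous $k$-DPPs from one orthogonal expansion and one estimate for a Gaussian determinant. For kernels of rank $k$, Theorem 3.1 and (2) give the gap bound $1/(2k)$, so the extra factor of order $k$ comes entirely from the Gaussian step. It would be interesting to find an equally short reduction that avoids this loss, or one that applies to entropy in place of variance.
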